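# Compressive sensing for all images using logarithmically many Lipschitz maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Grant and Indyk showed that an $n$-pixel image can be sensed through $O(\log n)$ Lipschitz maps from the pixel grid to square sensor arrays, where each sensor adds up the pixels mapped to it. Their scheme takes $O(k\log n)$ measurements for sparsity $k$, and its guarantee applies to an image fixed in advance.

We prove that there exist $O(\log n)$ maps with Lipschitz constant $\sqrt{10}$ that take the optimal number $O(k\log(en/k))$ of measurements and give the $\ell_1/\ell_1$ guarantee for all images simultaneously. We also give a random construction with $O(\log n)$ maps, $O(k\log n)$ measurements and a larger constant Lipschitz bound. Its matrix is a lossless expander with high probability, and for each fixed image it improves the $\ell_\infty/\ell_1$ guarantee of Grant and Indyk to $\ell_\infty/\ell_2$. Neither construction is explicit.

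## 1 Introduction

In compressive sensing, an image $x\in\mathbb R^n$ is observed through a short vector $Ax$, from which a decoder computes an estimate $x^*$. The error is compared with $\mathrm{Err}_k^r(x)=\min\|x-x'\|_r$, the minimum being over $k$-sparse $x'$. The $\ell_p/\ell_r$ guarantee is
$$\|x-x^*\|_p\le C\,k^{1/p-1/r}\,\mathrm{Err}_k^r(x).$$
It holds *for each* $x$ if a random $A$ is likely to work for any fixed image. It holds *for all* $x$ if one matrix works for every image. The second form suits a device whose matrix is fixed at manufacture. The for-all $\ell_1/\ell_1$ guarantee needs $\Theta(k\log(en/k))$ measurements when $A$ is unrestricted [BGIKS08; FR13, Chapter 11].

Unrestricted matrices are hard to build, so Grant and Indyk [GI13] studied *local* ones. A map $h:[\sqrt n]^2\to[\sqrt m]^2$ defines the $m\times n$ matrix that adds each pixel $p$ into sensor $h(p)$. A local matrix stacks the matrices of a few Lipschitz maps. The number of maps must be limited, since every map into a $2\times2$ array is Lipschitz and can realize an arbitrary binary row.

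The main result of [GI13] (Theorem 2.13) gives the for-each $\ell_\infty/\ell_1$ guarantee using $O(\log n)$ maps with Lipschitz constant 4 and $m=O(k)$. This leaves two gaps between local and unrestricted matrices: the number of measurements, and recovery for all images.

### 1.1 Our contribution

We close both gaps for the $\ell_1/\ell_1$ guarantee, still using $O(\log n)$ maps. The following hold for all $1\le k\le n$.

- **Stronger guarantees with the same asymptotic parameters** (Theorem 2.7). There is a random family of $O(\log n)$ maps, each $O(1)$-Lipschitz with $m=O(k)$, whose matrix is a lossless expander with high probability. It gives the $\ell_1/\ell_1$ guarantee for all $x$. It also gives the $\ell_\infty/\ell_2$ guarantee for each $x$, which implies the guarantee of [GI13] on doubling $k$.
- **The optimal number of measurements** (Theorem 2.9). There exist $O(\log n)$ maps with Lipschitz constant $\sqrt{10}<4$ and $O(k\log(en/k))$ sensors in total that give the $\ell_1/\ell_1$ guarantee for all $x$.

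The usual proof of expansion takes a union bound over sets of pixels. It fails here because a Lipschitz map must move nearby pixels together. We instead distort the image slightly at many scales and prove a mixing inequality for all sets at once (Theorem 2.5).

Locality here means the Lipschitz condition on the pixel grid. We do not claim the stronger local isometry property of [GI13, Definition 3.3]. Our maps use much more randomness than those of [GI13], and the hidden constants are very large.

### 1.2 Related work

Lipschitz hashing was studied in [LS96, IMRV97]. Superimposing pieces of an image was analyzed in [GIPR11] for images consisting of distinguishable objects. The pattern of distorting, wrapping and folding comes from [GI13]. We know of no later improvement in that model.

Balanced expanders given by Lipschitz maps go back to Margulis [Mar73]. Grebík and Lutz [GL26] obtain lossless expansion for isometric actions on limits of towers of random lifts. Neither result concerns compressing a planar grid.

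We use several known ideas. Making an expander lossless with a small random gadget is in the spirit of [CRVW02]. Our $\ell_\infty/\ell_2$ estimator is Count-Sketch [CCF02]. Lemma 2.8 adapts the moment comparison of [BvH16], which was applied to lifts in [BD20]. The local lemma is used over connected sets as in [BL06]. We also use Calderón–Zygmund stopping squares, the Carleson embedding argument, and sampling in the style of Maurey's empirical method.

### 1.3 Notation

Let $[n]=\{0,\dots,n-1\}$ and $L=\ln n$, where $n\ge4$ is a perfect square. Lipschitz constants in theorem statements are Euclidean. Other distances are in $\ell_\infty$.

We fix a small $\alpha$, a power of $1/2$. The symbols $C,c$ denote positive absolute constants, and $C_\alpha$ denotes a constant depending only on $\alpha$. In Section 3 and the appendix, $O(\cdot)$ hides only absolute constants. The lemmas and Theorem 2.5 assume that $n$ is large in terms of $\alpha$. In them, "with high probability" (w.h.p.) means probability at least $1-C_\alpha n^{-2}$.

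Let $T,\Lambda,\gamma$ be the least powers of two that are at least $\alpha^{-4}L$, $\alpha^{-1}\sqrt L$ and $L^{1/4}$, respectively. Put
$$\beta=\gamma^8,\qquad \eta=\sqrt{\alpha/\ln L}.$$

## 2 Compressive sensing via multiscale distortions

### 2.1 Sparse recovery and expansion

A simple bipartite graph with left degree $d$ is a *$(k,\epsilon)$-expander* if every set $S$ of at most $k$ left vertices has at least $(1-\epsilon)d|S|$ neighbors. We identify it with its adjacency matrix, whose columns are the left vertices.

**Fact 2.1** ([BGIKS08, Theorem 3]). *Let $A$ be a $(2k,\epsilon)$-expander with $\epsilon<1/6$. If $Ax^*=Ax$ and $\|x^*\|_1\le\|x\|_1$, then*
$$\|x-x^*\|_1\le\frac{2(1-2\epsilon)}{1-6\epsilon}\,\mathrm{Err}_k^1(x).$$

Thus $\ell_1$ minimization gives the for-all guarantee whenever some of the rows of $A$ form such an expander.

### 2.2 Hashing via pushes, wrapping, and folding

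Let $2\le q\le\sqrt n$ be a power of two. Consider a disjoint union of $q\times q$ *blocks* of total area at most $9n$. Each block is a copy of $[0,q)^2$ in its own plane, and will be mapped to the torus $\mathbb T=(\mathbb R/q\mathbb Z)^2$.

A *$b$-square* is a dyadic square of side $b\ge1$ in a block or in $\mathbb T$. A square $Q$ has side $\ell(Q)$, center $c_Q$ and concentric double $2Q$. We give the squares of each size four *colors*, according to the parities of their positions.

Fix a smooth function $\chi$ supported in $(-1,1)^2$ and equal to 1 on $[-\frac12,\frac12]^2$. For $z\in\mathbb R^2$, let $\Phi_z=(\partial_2\psi,-\partial_1\psi)$, where $\psi(p)=\chi(p)(z_1p_2-z_2p_1)$.

**Definition 2.2.** *A* push *of amplitude $a$ on $Q$ is the vector field $p\mapsto a\,\Phi_z((p-c_Q)/\ell(Q))$, with $z$ uniform in $[-1,1]^2$.*

A push has mean zero and is divergence-free. It is supported in $2Q$ and equals $az$ on $Q$. Its derivatives of order $i\le2$ are $O(a/\ell(Q)^i)$. Pushes on distinct squares of the same size and color have disjoint supports.

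**Definition 2.3.** *A* multiscale distortion *of a block is the map $y(p)=p+v+\zeta(p)+\xi(p)$, built from independent random variables as follows.*

- *The shift $v$ is uniform in $[0,q)^2$.*
- *The field $\zeta$ is the sum of* weak *pushes of amplitude $\beta^{j-1}$ on all squares of side $\beta^j<q$, for $j\ge3$.*
- *A* strong *push of amplitude $\gamma^i$ is drawn for each square of side $\Lambda\gamma^i<q$, for $i\ge1$. These squares are processed from large to small. A square $Q$ is* active *if the sum of the strong pushes on larger active squares has derivative of norm at most $\eta$ throughout $2Q$. The field $\xi$ is the sum of the strong pushes on active squares.*

Draw independent distortions for every block and every *layer* $t\in[T]$. Reducing modulo $q$ gives maps $y_t$ from the union of the blocks to $\mathbb T$. The following is proved in the appendix.

**Lemma 2.4.** *(a) Every distortion is a diffeomorphism of the plane with $\|Dy-I\|\le2\eta$ and $\det Dy=1+O(\eta^2)$. The derivative bound survives deleting any weak pushes, or any strong pushes of one size together with all smaller strong pushes.*

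*(b) W.h.p., every unit square lies in an inactive square in at most $C\alpha T$ layers.*

Part (a) gives a property we call *bounded overlap*. Within one block, taking preimages under $y_t$ increases area by at most a constant factor. Also, only $O(1)$ of the block's $b$-squares have images meeting a given ball of radius $O(b)$.

A *source* $S$ is a union of unit squares of the blocks. A *target* $U=(U_t)_{t\in[T]}$ is a sequence of unions of unit squares of $\mathbb T$. Writing $|\cdot|$ for area, put
$$|U|=\sum_t|U_t|,\qquad e(S,U)=\sum_t|S\cap y_t^{-1}(U_t)|.$$

**Theorem 2.5.** *W.h.p., all sources $S$ and targets $U$ satisfy*
$$e(S,U)\le C\alpha T|S|+C_\alpha|U|\,(1+|S|/q^2).$$

We prove this in Section 3. First we turn the distortions into hash functions.

Assume $q\ge1/\alpha$, and identify pixels with the centers of their unit squares. We use $1/\alpha$ independent *groups* of $T$ layers, making $T_0=T/\alpha$ layers in all. In group $i\in[1/\alpha]$, the image is covered by a grid of blocks with offset $(i\alpha q,i\alpha q)$. Let $\mathrm{fold}:\mathbb T\to[0,q/2]^2$ replace each coordinate by its distance to $q\mathbb Z$. For a pixel $p$ in block $B$, define
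$$\pi_t(p)=\left\lfloor\min\Big\{1,\frac{2\,\mathrm{dist}(p,\partial B)}{\alpha q}\Big\}\,\mathrm{fold}(y_t(p))\right\rfloor\in[q]^2.$$

The pair $(p,t)$ is *kept* if $\mathrm{dist}(p,\partial B)\ge\alpha q/2$. Given a set $S$ of pixels, the *load* of $(t,u)$ is the number of kept pairs $(p,t)$ with $p\in S$ and $\pi_t(p)=u$. These pairs are *$\theta$-heavy* if that load exceeds $\theta$.

**Lemma 2.6.** *Each $\pi_t$ is $O(1/\alpha)$-Lipschitz, and each pixel is kept in all but at most two groups. W.h.p., for every $\theta\ge1$, every set of $s$ pixels has at most*
$$\big(C\alpha+C_\alpha(1+s/q^2)/\theta\big)\,T_0s$$
*$\theta$-heavy pairs.*

*Proof.* Before rounding, $\pi_t$ is $O(1/\alpha)$-Lipschitz on each block and vanishes on block boundaries. The grid lines of all the groups together are spaced $\alpha q$ apart. Hence a pixel is closer than $\alpha q/2$ to at most one line in each direction.

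Each layer has at most $s/\theta$ cells with load above $\theta$. The preimages of these cells under folding, enlarged by $O(1)$, form a target of area $O(Ts/\theta)$ in each group. This target contains the image of the unit square of every heavy pair. Apply Theorem 2.5 in each group. ∎

### 2.3 Sparse recovery guarantees with $O(k\log n)$ measurements

**Theorem 2.7.** *Fix $0<\epsilon<1$. For $1\le k\le n$, there is a random family of $O_\epsilon(\log n)$ maps $[\sqrt n]^2\to[\sqrt m]^2$, with $m=O_\epsilon(k)$ and Lipschitz constant $O_\epsilon(1)$, whose matrix $A$ has the following properties.*

*(a) With probability at least $1-1/n$, $A$ is a $(k,\epsilon)$-expander.*

*(b) For each $x$, an estimate computed from $Ax$ satisfies $\|x-x^*\|_\infty\le\mathrm{Err}_k^2(x)/\sqrt k$ with probability at least $1-1/n$.*

Use the theorem with $\min\{2k,n\}$ in place of $k$ and $\epsilon=1/10$. Then (a) gives the for-all $\ell_1/\ell_1$ guarantee. Part (b) gives the guarantee of [GI13], because $\mathrm{Err}^2_{2k}(x)\le\mathrm{Err}^1_k(x)/\sqrt k$.

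*Proof.* Choose $\alpha$ small in terms of $\epsilon$. Let $q$ be the least power of two with $q^2\ge\max\{100k,\alpha^{-2}\}$. If $n$ is bounded in terms of $\epsilon$, or if $q>\sqrt n$, the identity map suffices.

In each layer, give every kept pixel a *rank*, so that kept pixels with the same block and the same value of $\pi_t$ have distinct ranks. By bounded overlap, $O(1)$ ranks suffice. Also give every kept pair an independent uniform *tag* in $[R]$, where $R$ is a large even constant. Its *label* is its rank together with its tag. Pairs that are not kept receive one extra label. Encode the labels injectively in $[R']^2$ for a constant $R'$, and set
$$h_t(p)=R'\pi_t(p)+\mathrm{label}(p,t).$$
These maps have the stated size and Lipschitz constant.

For (a), Lemma 2.6 gives a constant $\theta$ such that every set of $s\le k$ pixels has at most $\epsilon T_0s/2$ pairs that are $\theta$-heavy or not kept. Reveal the tags of the other pairs one at a time. Each repeats an earlier sensor with conditional probability at most $\theta/R$. For large $R$, the probability of $\epsilon T_0s/2$ or more repetitions is at most
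$$2^{T_0s}(\theta/R)^{\epsilon T_0s/2}\le n^{-3s}.$$
A union bound over sets proves (a).

For (b), let $(p,t)$ be kept. Take the $R$ sensors of layer $t$ that have the cell and rank of $p$. Add their values, giving the sensor with tag $j$ the sign $(-1)^{j+\mathrm{tag}(p,t)}$. The result is $x_p$ plus the values of some pixels from other blocks, with independent random signs.

The shifts are independent and uniform, so each such pixel appears with probability at most $4/q^2\le1/(25k)$. With probability at least $24/25$, none of the $k$ largest coordinates interferes. The other coordinates contribute a second moment of at most $\mathrm{Err}_k^2(x)^2/(25k)$. By Chebyshev's inequality, the estimate has the required accuracy with probability at least $23/25$. Take the median over the at least $T_0/2$ independent layers in which $p$ is kept. A Chernoff bound and a union bound over $p$ finish the proof. ∎

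### 2.4 Sparse recovery guarantees with the optimal number of measurements

The next estimate is proved in the appendix. It is used here and in the proof of Theorem 2.5.

**Lemma 2.8.** *Let $M$ be a random nonnegative matrix with at most $9n$ columns. Its rows are split into $T$ layers and its columns into classes. Suppose that the resulting submatrices are independent, each with row and column sums $O(1)$. Suppose also that each row vanishes outside a fixed set of at most $\lambda$ classes, for an integer $\lambda\ge1$. Then $\|M-\mathbb EM\|\le C\sqrt{T+\lambda}$ with probability at least $1-n^{-2}$.*

**Theorem 2.9.** *Fix $0<\epsilon<1$. For $1\le k\le n$, there exist $O_\epsilon(\log n)$ maps from $[\sqrt n]^2$ to square arrays, with Lipschitz constant $\sqrt{10}$ and $O_\epsilon(k\log(en/k))$ sensors in total, such that a subset of the rows of their matrix is a $(k,\epsilon)$-expander.*

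*Proof.* It suffices to obtain loss $3\epsilon$ for large $n$. Choose $\alpha$ small in terms of $\epsilon$, and then a large constant $R$.

Put $\Delta=en/k$, and let $d$ be the least power of two that is at least $\alpha^{-2}\ln\Delta$. Put $K=T_0/d$, so that $1\le K\le T$. Let $q$ be the largest power of two with $q^2\le\max\{k/K,\alpha^{-2}\}$. Then $k/q^2\le4K$, and each group has $O(K\Delta)$ blocks.

*The graph.* Split the layers into $d$ batches of size $K$, each inside one group. In each batch, each pixel $p$ independently chooses a uniform layer $t$ and tag $j\in[R]$, and is joined to the vertex $(t,j,\pi_t(p))$. The left degree is $d$. There are $T_0Rq^2=O_\epsilon(k\ln\Delta)$ right vertices, since $k\ln\Delta\ge L$.

*The maps.* Let the integer $w=O(1/\alpha)$ bound the Lipschitz constants of the $\pi_t$. For each $t$, $j$ and $r\in[w]^2$, use the map
$$p\mapsto\big(\lfloor\pi_t(p)_1/w\rfloor,\ 2\lfloor\pi_t(p)_2/w\rfloor+\iota(p)\big)\in[2q]^2.$$
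Here $\iota(p)=1$ if $p$ chose $(t,j)$ and $\pi_t(p)\equiv r\pmod w$, and $\iota(p)=0$ otherwise. The sensors with odd second coordinate realize the graph. If two pixels are at distance $\delta\ge1$, their images differ by at most $\delta$ and $2\delta+1\le3\delta$ in the two coordinates. So the Lipschitz constant is at most $\sqrt{10}$, and the numbers of maps and sensors are as stated.

*One set.* Let $|S|=s\le k$. Let $\mathcal B_S$ be the event that the edges from kept pairs of $S$ reach fewer than $(1-3\epsilon)ds$ vertices. Suppose that $S$ has at most $\tau T_0s$ pairs that are $\theta$-heavy, and that $\rho=\theta/(KR)\le1$. We claim that
$$\Pr[\mathcal B_S]\le(e\tau/\epsilon)^{\epsilon ds}+(e\rho^\epsilon)^{ds}.\tag{1}$$

At most $2\alpha ds\le\epsilon ds$ choices are not kept. By the Chernoff bound, the first term bounds the probability of choosing at least $\epsilon ds$ heavy pairs. Let $X_v$ count the remaining choices that reach vertex $v$, so that $\mu_v=\mathbb EX_v\le\rho$. The choices are independent and each reaches one vertex. Hence $\mathbb E\prod_v\binom{X_v}{i_v}\le\prod_v\mu_v^{i_v}/i_v!$ for all integers $i_v\ge0$. Using $\rho^{-(X-1)_+}\le1+\sum_{i\ge2}\binom Xi\rho^{1-i}$, we get
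$$\mathbb E\,\rho^{-\sum_v(X_v-1)_+}\le\prod_v(1+\mu_v)\le e^{ds}.$$
Markov's inequality gives the second term of (1).

*All sets.* Call two pixels adjacent if, in some layer, both are kept and have the same value of $\pi_t$. It suffices to avoid $\mathcal B_S$ for connected $S$. Degrees are at most $CT_0K\Delta\le L^3\Delta$. So the number of connected sets of size $s$ containing a given pixel is at most
$$\min\{(eL^3\Delta)^s,\ (\Delta k/s)^s\}.\tag{2}$$

The event $\mathcal B_S$ depends only on the choices of the pixels of $S$. Apply the asymmetric Lovász local lemma with weights $e^{|S|}\Pr[\mathcal B_S]$, using $1-z\ge e^{-2z}$ for $0\le z\le1/2$. All the events can then be avoided provided that, for every pixel $p$,
$$\sum_{\text{connected }S\ni p}e^{|S|}\Pr[\mathcal B_S]\le1/2.\tag{3}$$

*Case 1: $\Delta\ge L^{1/4}$.* Fix maps satisfying Lemma 2.6 and take $\theta=C_\alpha K$, so that $\tau=C\alpha$. By (1), $\Pr[\mathcal B_S]\le2e^{-\epsilon ds}\le2\Delta^{-\epsilon s/\alpha^2}$. The count (2) is at most $(e\Delta^{13})^s$, so (3) holds.

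*Case 2: $\Delta<L^{1/4}$.* Here we define $\pi_t$ from pure shifts $y(p)=p+v$, with $v$ uniform in $[q]^2$. Apply Lemma 2.8 in each group to the corresponding permutation matrices, with the blocks as classes and $\lambda=O(T\Delta)$. Folding merges at most four cells. So we can fix shifts such that, for every $S$,
$$\sum_{t,u}\mathrm{load}(t,u)^2\le CT_0s\,(s/q^2+\Delta)\le CT_0sK\nu,\qquad \nu=s/k+L^{-1/2}\le2.$$
The second inequality uses $K\ge L^{3/4}$.

Take $\theta=K\sqrt{\nu R}$. Then $\tau$ and $\rho$ are both at most $C\sqrt{\nu/R}$, and for large $R$,
$$\Pr[\mathcal B_S]\le2\big(\sqrt{\nu/2}\,/e\big)^{\epsilon ds}\le2(\nu/2)^{6s}\Delta^{-\epsilon s/\alpha^2}.$$
Since $\min\{k/s,\sqrt L\}\le2/\nu$, the count (2) is at most $(e\Delta(2/\nu)^6)^s$. Again (3) holds. ∎

## 3 Mixing for multiscale distortions

We first establish Theorem 2.5 with a polylogarithmic loss. We then show that the loss can repeatedly be divided by $\gamma$. The next four lemmas are proved in the appendix.

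**Lemma 3.1.** *W.h.p., all $S,U$ satisfy $e(S,U)\le CL|S|+2|S||U|/q^2+L^{18}|U|$.*

Below, $f=(f_t)$ is a sequence of functions on $\mathbb T$, and $g$ is a function on the blocks. All are constant on unit squares, and $\|f\|_2^2=\sum_t\|f_t\|_2^2$. Let $\Pi_j$ average over $\beta^j$-squares, with $\Pi_{-1}=\Pi_0$. The weak pushes control one band of scales at a time.

**Lemma 3.2.** *W.h.p., the following holds for all $j\ge0$, all integers $\lambda\ge1$ and all unions $V$ of $\beta^{j+4}$-squares. Suppose that $|g|,|f_t|\le1$, that $g$ is supported on $V$, and that each $f_t$ has mean zero on every $\beta^{j+1}$-square. Suppose also that every point where $f_t\ne0$ is within $\beta^{j+3}$ of $y_t(Q)$ for at most $\lambda$ of the $\beta^{j+3}$-squares $Q\subseteq V$. Then*
$$\sum_t\int g\cdot(f_t\circ y_t)\le C\sqrt{T+\lambda}\,\|g\|_2\|f\|_2+CT|V|/\beta.$$

Because distortions almost preserve area, a band of the target interacts mainly with nearby bands of the source.

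**Lemma 3.3.** *Let $P$ be a dyadic square with $\ell(P)\ge\beta^{r+3}$ and $|S\cap P|\ge|P|/\gamma$. Let $0\le f_t\le1$, and put $f_{t,j}=(\Pi_j-\Pi_{j+1})f_t$ and $g_j=(\Pi_{j-1}-\Pi_{j+2})1_S$. Then, for every $t$,*
$$\sum_{0\le j<r}\Big|\int_P(1_S-g_j)\,(f_{t,j}\circ y_t)\Big|\le C\alpha|S\cap P|.$$

The strong pushes allow a target to be replaced by a coarser one. Put $a_i=\min\{\gamma^i,q\}$.

**Lemma 3.4.** *W.h.p., the following holds for all $i\ge1$, all sources $S$ and all targets $U$ made of $a_{i-1}$-squares. There is a target $U'$ made of $a_i$-squares with $|U'|\le C_\alpha|U|$ and*
$$e(S,U)\le e(S,U')+C\alpha T|S|+C_\alpha|U|.$$

These combine into the improvement step.

**Lemma 3.5.** *Assume the conclusions of Lemmas 3.2 and 3.4. For all $S,U$ there are $S',U'$ with $|S'|\le\gamma|S|$, $|U'|\le C_\alpha|U|$ and*
$$e(S,U)\le\frac C\gamma\,e(S',U')+C\alpha T|S|+C_\alpha|U|(1+|S|/q^2).$$

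*Proof.* We may assume $|S|,|U|>0$. Put $K=T|S|/|U|$. Let $\mathcal P$ be the family of maximal dyadic squares in which $S$ has density at least $1/\gamma$. They are disjoint, cover $S$, and have total area at most $\gamma|S|$. Write $P(p)$ for the one containing $p$.

For a target $W$, let $e_\delta(W)$ be the measure of the pairs $(p,t)$ with $p\in S$ such that $y_t(p)$ lies in a dyadic square contained in $W_t$ of side at least $\delta\,\ell(P(p))$. We write $\mathcal E$ for any term bounded by $C\alpha T|S|+C_\alpha|U|$.

*Step 1: scales far below $\ell(P)$.* Let $H_t$ be the union of the unit squares that are within $2\ell(P)$ of $y_t(P)$ for more than $\gamma^3K$ squares $P\in\mathcal P$. Then
$$|H|\le\frac{CT\gamma|S|}{\gamma^3K}=\frac{C|U|}{\gamma^2}.$$
Put $f_t=1_{U_t\setminus H_t}$. Let $r(P)$ be the number of $j\ge0$ with $\beta^{j+4}\le\ell(P)$, and let $V_j$ be the union of the $P$ with $r(P)>j$. For points of $P$ we use the decomposition
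$$f_t=\Pi_{r(P)}f_t+\sum_{j<r(P)}f_{t,j}.$$

A point where $f_{t,j}\ne0$ is within $\beta^{j+1}$ of a unit square outside $H_t$. By bounded overlap, Lemma 3.2 therefore applies to $g_j1_{V_j}$ and $(f_{t,j})_t$ with $\lambda=\lceil C\gamma^3K\rceil$. Orthogonality gives $\sum_j\|g_j\|_2^2\le3|S|$ and $\sum_{j,t}\|f_{t,j}\|_2^2\le|U|$. By Lemmas 3.2 and 3.3 and Cauchy–Schwarz,
$$\sum_{j,t}\int_{S\cap V_j}f_{t,j}\circ y_t\le C\alpha T|S|+C\sqrt{(T+\gamma^3K)|S||U|}+\frac{CL\gamma T|S|}\beta\le\mathcal E.$$
For the last inequality, $\sqrt{T|S||U|}\le\alpha T|S|+|U|/\alpha$, while $\gamma^3=o(T)$ and $L\gamma=o(\beta)$. Consequently,
$$e(S,U)\le\sum_{P,t}\int_{S\cap P}(1_{H_t}+\Pi_{r(P)}f_t)\circ y_t+\mathcal E.\tag{4}$$

Let $U^1_t$ be the union of the dyadic squares in which $U_t$ has density at least $\alpha$ or $H_t$ has density at least $\gamma^{-2}$. Then $|U^1|\le C|U|/\alpha$. The pairs counted by $e_{\beta^{-4}}(U^1)$ contribute at most twice their measure to (4).

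Consider any other pair $(p,t)$. Since $\beta^{r(P)}\ge\ell(P)/\beta^4$, both densities are below their thresholds in the $\beta^{r(P)}$-square containing $y_t(p)$. These pairs contribute at most $\alpha T|S|$ through $\Pi_{r(P)}f_t$. The $\beta^{r(P)}$-squares meeting $y_t(P)$ have total area $O(|P|)$. So, by bounded overlap, the contribution through $1_{H_t}$ is at most $\sum_{P,t}C|P|/\gamma^2\le CT|S|/\gamma$. Thus
$$e(S,U)\le2e_{\beta^{-4}}(U^1)+\mathcal E.$$

*Step 2: the remaining scales.* Let $S_i$ be the part of $S$ in the squares $P$ with $\gamma^{i-1}<\ell(P)\le\gamma^i$. Let $W^i_t$ be the union of the maximal dyadic squares contained in $U^1_t$ whose sides lie in $(\gamma^{i-33},\gamma^i]$. Since $\beta^4=\gamma^{32}$,
$$e_{\beta^{-4}}(U^1)\le e_1(U^1)+\sum_ie(S_i,W^i),\qquad\sum_i|W^i|\le33|U^1|.$$
Apply Lemma 3.4 at most 33 times to $(S_i,W^i)$, obtaining a target made of $a_i$-squares. Let $U^2$ be the union of $U^1$ and these targets over all $i$. Then $|U^2|\le C_\alpha|U|$ and
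$$e(S,U)\le4e_1(U^2)+\mathcal E.$$

*Step 3: enlarging the source.* Obtain $U'_t$ by dilating each maximal dyadic square of $U^2_t$ by a factor of 5 about its center. Then $|U'|\le25|U^2|$. If $(p,t)$ is counted by $e_1(U^2)$, then $y_t(P(p))\subseteq U'_t$.

If in addition $P(p)$ is a whole block, then $U^2_t=\mathbb T$. This happens in at most $|U^2|/q^2$ layers. Let $S'$ be the union of the members of $\mathcal P$ that are not whole blocks. By maximality, $S$ has density below $4/\gamma$ in each of them. Hence
$$e_1(U^2)\le\frac4\gamma\,e(S',U')+\frac{|S||U^2|}{q^2},$$
and the lemma follows. ∎

*Proof of Theorem 2.5.* Apply Lemma 3.5 a total of 72 times. This gives $S'',U''$ with $|S''|\le\gamma^{72}|S|$, $|U''|\le C_\alpha|U|$ and
$$e(S,U)\le C\gamma^{-72}e(S'',U'')+C\alpha T|S|+C_\alpha|U|(1+|S|/q^2).$$
Bound $e(S'',U'')$ by Lemma 3.1, and use $\gamma^{72}\ge L^{18}$ and $L\le\alpha T$. ∎

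## A Appendix

### A.1 Proof of Lemma 2.4

Suppose that the strong pushes of some size contribute at a point $p$. Then $p\in2Q$ for an active $Q$ of that size, so the sum over larger sizes has derivative at most $\eta$ at $p$. The new pushes add $O(1/\Lambda)$. Hence all partial sums have derivative at most $\eta+O(1/\Lambda)$. The weak pushes add $O(L/\beta)$, and both error terms are $o(\eta)$. This proves the derivative bounds, and so $y$ is a diffeomorphism. The matrix $Dy-I$ has trace zero, so $\det Dy=1+\det(Dy-I)=1+O(\eta^2)$.

For (b), fix the center $p$ of a unit square. The derivatives at $p$ of the partial sums of $\xi$ form a martingale with $O(L/\ln L)$ steps, each of size $O(1/\Lambda)$. By Doob's inequality, its norm ever exceeds $\eta/2$ with probability at most $CL/(\Lambda^2\eta^2\ln L)\le C\alpha$.

If it never does, every square $Q\ni p$ that carries a strong push is active. Indeed, the second-derivative bound shows that the derivative of the larger pushes varies by only $O(1/\Lambda)$ on $2Q$. Since $\alpha T\ge L$, a Chernoff bound over layers and a union bound over $p$ prove (b). ∎

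### A.2 Proof of Lemma 2.8

Let $r=\lceil L\rceil$. Obtain $Z$ by multiplying each submatrix of $M$ by an independent random sign. Symmetrization gives
$$\mathbb E\|M-\mathbb EM\|^{2r}\le4^r\,\mathbb E\,\mathrm{tr}(Z^\top Z)^r.$$
Fix $M$ and expand the trace into closed walks. Averaging over the signs leaves the walks that use every (layer, class) pair an even number of times. Group them by *shape*, meaning the pattern of equalities among the layers and among the classes visited.

Suppose that a shape has $i$ classes and $j$ layers. A step to a specified earlier layer or class has total weight $O(1)$. A step to a new layer has total weight $O(T)$, and a step to a new class has total weight $O(\lambda)$. So the shape contributes at most $9nC^r\lambda^{i-1}T^j$.

Let $G$ be a $(T+r)\times(\lambda+r)$ matrix of independent signs. The same shape contributes at least $(\lambda+r)\lambda^{i-1}T^j$ to $\mathbb E\,\mathrm{tr}(G^\top G)^r$. By the standard subgaussian bound on $\|G\|$,
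$$\sum_{\text{shapes}}\lambda^{i-1}T^j\le\mathbb E\|G\|^{2r}\le\big(C(T+\lambda+r)\big)^r.$$
Since $L\le r\le T$, Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 3.1

Put $b_j=\min\{\beta^j,q\}$, and let $J$ be least with $b_J=q$. Define $F_{j,t}$ on each $b_j$-square as 1 plus the density of $U_t$ there, rounded down to a multiple of $1/\beta$. For $j<J$, the ratio $F_{j,t}/F_{j+1,t}$ lies in $[\frac12,2]$ and has mean at most $1+1/\beta$ on each $b_{j+1}$-square.

Let $G_{j,t}(u)$ be the maximum of this ratio within distance $C_0b_j/\beta$ of $u$, for a large absolute constant $C_0$. Taking the maximum changes the ratio on only an $O(1/\beta)$ fraction of each $b_j$-square. So $G_{j,t}$ has mean at most $1+C/\beta$ on each $b_{j+1}$-square.

*Scores.* A *node* of level $j<J$ is a pair $(j,Q)$, where $Q$ is a $b_{j+3}$-square of a block. Inclusion between consecutive levels defines a forest. It has one root per block, and each node has at most $\beta^2$ children. The *variables* of a node are the $T$ weak pushes on $Q$, or the $T$ shifts if $Q$ is a block.

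Let $y^{(j)}_t$ omit the weak pushes of amplitude at most $\beta^{j-1}$, which are the variables of levels at most $j-3$. It differs from $y_t$ by $O(b_j/\beta)$. Define the score
$$Y(j,Q)=\max_p\sum_t\ln G_{j,t}(y_t^{(j)}(p)),$$
where $p$ ranges over a grid of at most $\beta^8$ points of $Q$ with spacing $b_j/\beta$. For any point $p$ of a block, telescoping gives
$$(\ln2)\,\#\{t:y_t(p)\in U_t\}-\frac{|U|}{q^2}\le\sum_t\ln\frac{F_{0,t}}{F_{J,t}}(y_t(p))\le\sum_{(j,Q):\,p\in Q}Y(j,Q).\tag{5}$$

Fix $U$. In each layer, a node's variable translates its square uniformly over a box of side $2\beta b_{j+1}$, or over $\mathbb T$. Conditionally on all other variables, we therefore have $\mathbb Ee^Y\le\beta^8(1+C/\beta)^T\le\beta^9$.

Split a set $\mathcal F$ of nodes into twelve classes, by color and by level modulo 3. Within a class, a score does not depend on the variables of other nodes at the same or lower levels. Condition on the variables outside the class and reveal the others from the top down. The expectation of $\exp(\sum Y)$ over a class of $N'$ nodes is then at most $\beta^{9N'}$. Hölder's inequality gives
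$$\mathbb E\exp\Big(\frac1{12}\sum_{\mathcal F}Y\Big)\le\beta^{|\mathcal F|}.$$

*A union bound.* The scores of levels at least $j$ are determined by the functions $F_{i,t}$ with $i\ge j$. These are specified by listing the squares on which they differ from 1, with their indices and values. The list has $h_j\le2\beta|U|/b_j^2$ entries, each with at most $n^2$ possibilities.

By the standard count of rooted subtrees, there are at most $n^{2r}\beta^{3N}$ ancestor-closed sets with $N$ nodes and $r$ roots. So, for an absolute constant $C_1$, w.h.p.
$$\sum_{\mathcal F}Y\le C_1(N\ln\beta+rL+h_jL)\tag{6}$$
for all $j$, all $U$ and all such sets $\mathcal F$ whose levels are at least $j$.

*Exceptional points.* Say that a node *overflows* if the sum of $Y-2C_1\ln\beta$ along the path from its root exceeds $C_1L$ for the first time at that node. Let $\mathcal F$ consist of the overflowing nodes of level $j$ and their ancestors. Partition $\mathcal F$ into downward paths, each ending at an overflowing node.

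Every such path has a positive sum, and a path that starts at a root has sum above $C_1L$. Hence $\sum_{\mathcal F}Y\ge2C_1N\ln\beta+C_1rL$, and (6) gives $N\le h_jL$. The overflowing nodes of all levels therefore cover area at most
$$\sum_jh_jL\,b_{j+3}^2\le2L^2\beta^7|U|.$$
These points contribute at most $2TL^2\beta^7|U|\le L^{18}|U|$ to $e(S,U)$. At every other point, the right side of (5) is at most $C_1L+2C_1J\ln\beta=O(L)$. Integrating over $S$ proves the lemma. ∎

### A.4 Proof of Lemma 3.2

Fix $j$, a value $\lambda\le9n$ (larger values impose no further restriction), a color, and a union $V$ of $N\ge1$ squares of side $\beta^{j+4}$. Put $\ell=\beta^{j+3}$. It suffices to treat $g$ supported on the $\ell$-squares $Q\subseteq V$ of this color. Condition on everything except the weak pushes on these squares. Each $y_t|_Q$ is now a fixed map followed by an independent translation of amplitude $\beta^{j+2}$.

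For unit squares $D$ in these $Q$ and $E$ in $\mathbb T$, put $M_{(t,E),D}=|D\cap y_t^{-1}(E)|$. Delete every row that can be reached from more than $\lambda$ squares $Q$ as the translations vary. By hypothesis, every admissible $f$ vanishes on the deleted rows. So the sum to be bounded is $\langle f,Mg\rangle$.

The mean of $f_t$ over any box of side $2\beta^{j+2}$ is $O(1/\beta)$. Thus $|\langle f,(\mathbb EM)g\rangle|\le CT|V|/\beta$.

With the constant $C$ of Lemma 2.8, define
$$\Gamma=\sup_{|f|,|g|\le1}\Big(\langle f,(M-\mathbb EM)g\rangle-C\sqrt{T+\lambda}\,\|f\|_2\|g\|_2\Big).$$
We always have $0\le\Gamma\le2T|V|$. Lemma 2.8 applies by bounded overlap, and gives $\mathbb E\Gamma\le2T|V|/n^2$.

There are at most $T|V|/\ell^2$ translations, and changing one changes $\Gamma$ by at most $2\ell^2$. By McDiarmid's inequality,
$$\Pr[\Gamma>\mathbb E\Gamma+T|V|/\beta]\le\exp\Big(-\frac{T|V|}{2\beta^2\ell^2}\Big)=e^{-TN/2}.$$
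This allows a union bound over the at most $(9n)^N$ sets $V$, and over $N$, $j$, $\lambda$ and the color. ∎

### A.5 Proof of Lemma 3.3

Drop the index $t$. Regard $y$ as a diffeomorphism of the plane, and extend $f$ periodically. We have
$$1_S-g_j=(1_S-\Pi_{j-1}1_S)+\Pi_{j+2}1_S.$$

The first term vanishes for $j\le1$. Otherwise it has mean zero on each $\beta^{j-1}$-square. The function $f_j\circ y$ is constant on such a square unless its image meets the grid of side $\beta^j$. These exceptional squares have total area $O(|P|/\beta)$, which bounds the contribution of the first term.

For the second term, let $\omega=\det D(y^{-1})=1+O(\eta^2)$ and $\omega_j=(\Pi_j-\Pi_{j+1})\omega$. For each $j<r$ and each $\beta^{j+2}$-square $D\subseteq P$, put
$$s_D=\frac{|S\cap D|}{|D|},\qquad\mu_D=\int_{y(D)}|f_j\omega_j|.$$
On each $\beta^{j+1}$-square, $f_j\omega$ and $f_j\omega_j$ have the same integral. The squares of this size contained in $y(D)$ cover all of it except for area $O(|D|/\beta)$. Changing variables gives $|\int_Df_j\circ y|\le\mu_D+C|D|/\beta$. The sum in the lemma is therefore at most
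$$\sum_Ds_D\mu_D+CL|P|/\beta.$$

Fix $D$ of side $\beta^{j+2}$. The union $\Omega$ of the $\beta^{j+1}$-squares meeting $y(D)$ has area $O(|D|)$. By Cauchy–Schwarz and orthogonality,
$$\sum_{D'\subseteq D}\mu_{D'}\le\sum_{i\le j}\int_\Omega|f_i\omega_i|\le\|f\|_{L^2(\Omega)}\|\omega-1\|_{L^2(\Omega)}\le C\eta^2|D|.$$
The maximal squares $D$ with $s_D>\tau$ have total area at most $\min\{|P|,|S\cap P|/\tau\}$. Hence
$$\sum_Ds_D\mu_D=\int_0^1\sum_{D:\,s_D>\tau}\mu_D\,d\tau\le C\eta^2|S\cap P|(1+\ln\gamma)\le C\alpha|S\cap P|.$$
Finally, $L|P|/\beta\le(L\gamma/\beta)|S\cap P|\le\alpha|S\cap P|$. ∎

### A.6 Proof of Lemma 3.4

Write $b=a_{i-1}$, $a=a_i$ and $\rho=(a/b)^2\le\gamma^2$. We may assume $b<q$. Call the squares of side $\min\{\Lambda a,q\}$ *tiles*.

If $\Lambda a<q$, the strong push of a tile $Q$ equals $az_{Q,t}$ on $Q$. Otherwise the tiles are blocks, which we declare active. In that case we write the shift as $v'+az_{Q,t}$ modulo $q$, with $v'$ uniform and independent of the uniform vector $z_{Q,t}\in[-1,1]^2$, and we treat $az_{Q,t}$ as the tile's push.

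Fix a color, and consider only squares inside tiles of that color. Obtain $\check y_t$ from $y_t$ by omitting these tiles' pushes and all smaller strong pushes. On $Q$, put $\hat y_t=\check y_t+az_{Q,t}$. Then $y_t=\check y_t+O(a)$ on every tile, and $y_t=\hat y_t+O(b)$ on active tiles. The $z_{Q,t}$ are independent of $\check y$, on which we condition. We evaluate $\check y_t$ and $\hat y_t$ on a square at its center.

Two $b$-squares *collide* in layer $t$ if their $\hat y_t$-images are within $C_1b$. Choose the absolute constant $C_1$ so that squares in active tiles collide whenever their $y_t$-images meet a common $b$-square. Let $\mathcal N_t(D)$ be the set of $a$-squares whose $\check y_t$-image is within $(C_1+3)a$ of that of $D$. Every square that collides with $D$ lies in a member of $\mathcal N_t(D)$.

*The random event.* A *test* consists of an ordered list of $N\ge1$ distinct tiles, a final segment of the list, and sets $X$ of $b$-squares and $Y$ of $a$-squares inside the listed tiles. Call $D$ *free* in layer $t$ if $\mathcal N_t(D)\cap Y=\emptyset$.

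A *candidate* for $(Q,t)$ is a pair $D,D'\in X$ such that $D\subseteq Q$ is free, $D'$ lies in an earlier tile, and $D'$ lies in a member of $\mathcal N_t(D)$. Let $Z_{Q,t}$ count the candidates, and let $I_{Q,t}$ indicate that some candidate collides. The number $Z_{Q,t}$ is fixed by the test and the conditioning. Given the pushes of the earlier tiles, $\Pr[I_{Q,t}=1]\le CZ_{Q,t}/\rho$.

Summing over all layers and all $Q$ in the final segment, we get $\mathbb E\exp(\sum I_{Q,t}-C\sum Z_{Q,t}/\rho)\le1$. The number of tests with given $N$ and $|X|$ is at most
$$(9n)^N(N+1)\,2^{N\Lambda^2}\,2^{N+|X|}(\Lambda\gamma)^{2|X|}.$$
Since $\Lambda^2\ge L$, w.h.p. all tests, for all $i$ and all colors, satisfy
$$\sum I_{Q,t}\le\frac C\rho\sum Z_{Q,t}+CN\Lambda^2+C|X|\ln L.\tag{7}$$
Fix an outcome in which (7) and Lemma 2.4(b) hold.

*Weights.* If $|U|=0$ or $|U|\ge\alpha T|S|$, take $U'$ empty. Otherwise put $\kappa=|U|/(\alpha T|S|)<1$, and give each $b$-square $D$ the weight $w_D=\kappa|S\cap D|/b^2\le1$. A pair $(D,t)$ also has weight $w_D$, and weights of larger squares are defined additively. The total weight over all colors is $W=\kappa|S|/b^2$. Thus $U$ consists of $\alpha TW$ squares of side $b$.

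Order the tiles of the fixed color by decreasing weight. Call $(D,t)$ *crowded* if the members of $\mathcal N_t(D)$ have total weight above $\alpha\rho$. Call it *repeated* if the squares in earlier tiles that collide with $D$ in layer $t$ have total weight at least 1.

**Claim.** *The repeated pairs that are not crowded have total weight at most $C\alpha TW$.*

For $\sigma=2,4,\dots$, let class $\sigma$ consist of the tiles with weight in $(\sigma/2,\sigma]$. Class 1 consists of the tiles with weight in $(0,1]$. Only values $\sigma\le2\Lambda^2\gamma^2$ occur.

Fix $\sigma$, and sample independently inside the tiles of class at least $\sigma$. Put each $b$-square $D$ into $X$ with probability $w_D/\sqrt\sigma$. Put each $a$-square $E$ into $Y$ with probability $1-e^{-w_E/(\alpha\rho)}$. List the tiles that contain a sample in our order, and let those of class $\sigma$ form the final segment. We take expectations in (7), which is trivial for an empty list.

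*The right side of (7).* Suppose that the part of $\mathcal N_t(D)$ eligible for sampling has weight $w$. Then $D$ is free with probability $e^{-w/(\alpha\rho)}$. Since $we^{-w/(\alpha\rho)}\le\alpha\rho$, we get $\mathbb EZ_{Q,t}\le\alpha\rho\,w_Q/\sigma$. Also, $\mathbb E|X|\le W/\sqrt\sigma$.

For $\sigma=1$ we have $\mathbb EN\le2W/\alpha$. For $\sigma\ge2$, $N$ is at most the number of tiles of weight above $\sigma/2$. Therefore $\sum_\sigma\sigma\,\mathbb EN\le CW/\alpha$.

*The left side of (7).* For $Q$ of class $\sigma$, let $u_{Q,t}\le\sigma$ be the weight of its repeated, uncrowded pairs in layer $t$. Each of their squares is free with probability at least $1/e$. Given $Y$, let $u'$ be the weight of the free ones.

By bounded overlap, we can select some of these squares, of total weight at least $cu'$, whose $\hat y_t$-images are pairwise more than $2C_1b$ apart. Their sets of earlier colliding squares are disjoint. So the selected squares $D$ independently produce a colliding candidate, each with probability at least
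$$\frac{w_D}{\sqrt\sigma}\big(1-e^{-1/\sqrt\sigma}\big)\ge\frac{w_D}{2\sigma}.$$
As $u'\le\sigma$, this gives $\mathbb E[I_{Q,t}\mid Y]\ge cu'/\sigma$. Hence $\mathbb EI_{Q,t}\ge cu_{Q,t}/\sigma$.

Multiply the averaged inequality (7) by $\sigma$ and sum over the classes:
$$\sum_{Q,t}u_{Q,t}\le C\alpha TW+C\Lambda^2W/\alpha+C\Lambda\gamma W\ln L\le C\alpha TW.$$
Here $\Lambda^2/\alpha\le4\alpha T$ and $\Lambda\gamma\ln L=o(T)$. This proves the claim.

*The new target.* Consider the pairs $(D,t)$ for which $y_t(D)$ meets $U_t$. Those in inactive tiles have total weight at most $C\alpha TW$. Assign each of the others to a $b$-square of $U_t$ that $y_t(D)$ meets.

The pairs assigned to one square all collide, and each tile contributes weight $O(1)$ to them. So all but $O(1)$ of their weight is repeated. There are $\alpha TW$ such squares. By the claim, the pairs under consideration are all crowded, except for total weight $C\alpha TW$.

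Let $U'_t$ be the union, over the four colors, of the $a$-squares that meet $y_t(D)$ for some crowded pair $(D,t)$. For each such square, $\check y_t$ maps weight above $\alpha\rho$ to within distance $O(a)$ of it. So there are at most $CW/(\alpha\rho)$ such squares per layer, and
$$|U'|\le CTWb^2/\alpha=C|U|/\alpha^2.$$
Every crowded pair has $y_t(D)\subseteq U'_t$. Multiplying weights by $b^2/\kappa$ converts them back to areas and gives $e(S,U)\le e(S,U')+C\alpha T|S|$. ∎
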